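# Learning from a Lazy Markov Chain with One Gradient per Step: The Optimal Exponent Is an Arcsine

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction evaluates two gradients on each sample. We study non-convex optimization along one Markov trajectory when each step allows only one gradient, and ask whether the self-loops of the chain can supply the second. Suppose that the chain stays in place with an unknown, state-dependent probability of at least $\rho$, and that the gradients have bounded variance and are mean-squared smooth. For chains with logarithmic mixing time, we prove that the min-max number of steps needed to find an $\epsilon$-critical point is $\tilde\Theta(\epsilon^{-\kappa(\rho)})$, where

$$\kappa(\rho)=3+\frac{4}{3\pi}\arcsin\frac{1-\rho}{1+\rho}.$$

Every $\rho>0$ therefore improves on the $\epsilon^{-4}$ rate of SGD, and no $\rho<1$ recovers the two-gradient rate $\epsilon^{-3}$. For lazy chains in the usual sense, $\kappa(1/2)=3.1442\ldots$. The upper bound does not depend on the dimension or the number of states. The lower bound holds for all randomized algorithms, even on reversible chains.

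## 1 Introduction

In streaming optimization, a sample is often available only while the process that generates it remains in its current state. One gradient is measured, and then the process takes its next step. Methods of SGD type fit this protocol. They find an $\epsilon$-critical point in $\tilde O(\tau\epsilon^{-4})$ steps, where $\tau$ is the mixing time [4, 5].

Sun and Wei [1] obtain the order $\epsilon^{-3}$ on a single trajectory with MaC-SPIDER. Their analysis concerns differences $g(y;s)-g(x;s)$ on a common sample. Line 7 of their Algorithm 1, as printed, instead evaluates the two gradients at consecutive states. The two versions agree whenever the chain takes a self-loop, and the hard chain of [1] does so with probability $1/2$ at every state. This suggests a question:

*With one gradient per step, how much variance reduction does laziness provide?*

If all states have the same known holding probability, one can keep the pairs on which the chain held and run SPIDER. In general, as with Metropolis rejections, the holding probability is unknown and depends on the state. The retained pairs then come from the wrong distribution. On a large state space, each state is met for only one short run, so its holding probability cannot be estimated accurately. We determine the cost of this selection bias.

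- We give an algorithm, Lazy-SPIDER, that uses $\tilde O(\tau\epsilon^{-\kappa(\rho)})$ steps. Since $\kappa(\rho)<11/3$, this improves the exponent of SGD by more than $1/3$ for every $\rho>0$.
- We prove a lower bound of $\tilde\Omega(\epsilon^{-\kappa(\rho)+O(1/\tau)})$ for all randomized algorithms. It matches the upper bound when $\tau\asymp\log(1/\epsilon)$. It is polynomially larger than $\epsilon^{-3}$ already when $\tau$ is a large constant.

**Variance reduction with Markovian samples.** SPIDER [3], MaC-SPIDER [1] and the projection-free method of Peng [7] use two gradients per sample. Even's MC-SAG [6] uses one, but relies on returns to stored states, so its cost grows with the hitting time. To our knowledge, $\tilde O(\tau\epsilon^{-4})$ was the best one-gradient bound that is uniform in the number of states. Prokhorov et al. [8] observe, in zeroth-order optimization, that a lazy chain resembles multi-point feedback. Our difficulty, the bias from state-dependent holding, does not arise in that observation.

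**Lower bounds for stochastic optimization.** Arjevani et al. [2], building on Carmon et al. [9], prove an $\Omega(\epsilon^{-3})$ bound under mean-squared smoothness. The Markovian bound stated in [1] has the same exponent. The bound of [2] permits any number of gradients per sample, so it cannot distinguish one gradient from two. We use the idea of sequentially hidden directions from these works, together with the standard comparison to an oracle that suppresses future stages (see [10] for a recent use).

**Origins of the other tools.** Complex-analytic bias–variance trade-offs and their duals appear in population recovery [12, 13, 14]. Our product estimate is of the kind introduced by Newman [15]. Our bias correction uses the squared-error potential familiar from boosting and multicalibration [16, 17]. Our hard function keeps logarithmically many checkpoints, in the spirit of Bennett [11].

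## 2 Problem Formulation

Let $(s_t)$ be an irreducible Markov chain on a finite set $\mathcal S$, with kernel $P$, stationary law $\mu$ and arbitrary initial law. The objective is

$$F(x)=\mathbb E_{s\sim\mu}f(x;s),\qquad x\in\mathbb R^d,$$

and $g(x;s)=\nabla f(x;s)$.

### 2.1 Function and oracle classes

We use the assumptions of [1].

**Assumption 2.1.** We have $F(0)-\inf F\le\Delta$ and, for all $x,y$,

$$\mathbb E_\mu\|g(x;s)-\nabla F(x)\|^2\le\sigma^2,\qquad \mathbb E_\mu\|g(x;s)-g(y;s)\|^2\le\bar L^2\|x-y\|^2 .$$

In particular, $F$ is $\bar L$-smooth.

### 2.2 Algorithm class

At time $t$ the algorithm sees the label $s_t$, chooses one point $x_t$, and receives $g(x_t;s_t)$. It may be randomized and may use its entire history. It knows $d$, $\mathcal S$ and the class parameters, but not $P$, $\mu$ or $f$. Our algorithm uses labels only to test whether $s_{t+1}=s_t$.

### 2.3 Markov-chain class

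For $\rho\in(0,1)$ and an integer $\tau\ge1$, the class $\mathcal M(\rho,\tau)$ consists of the chains with

$$r(s):=P(s,s)\ge\rho\quad\text{and}\quad d_{TV}(P^\tau(s,\cdot),\mu)\le\tfrac14\qquad\text{for all }s.$$

### 2.4 Sample complexity measure

Let $N^\epsilon(\rho,\tau)$ be the least $N$ with the following property. For every $d$ and $\mathcal S$, some $N$-step algorithm outputs $\hat x$ with $\mathbb P(\|\nabla F(\hat x)\|\le\epsilon)\ge2/3$ on every instance that satisfies Assumption 2.1 and has $P\in\mathcal M(\rho,\tau)$.

Throughout, we write

$$S=\frac\sigma\epsilon,\qquad \omega=\omega(\rho)=\frac2\pi\arcsin\frac{1-\rho}{1+\rho},\qquad\text{so that}\quad\kappa(\rho)=3+\frac{2\omega}3 .$$

We take $\Delta,\bar L,\sigma>0$ and $\epsilon\le\epsilon_0(\rho,\Delta,\bar L,\sigma)$. The letter $C$ denotes constants that depend only on $\rho$ and may change between occurrences. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors $C\log^C S$.

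## 3 An Algorithm-independent Lower Bound

**Theorem 3.1.** *There is $\tau_0(\rho)$ such that, for all $\tau\ge\tau_0(\rho)$,*

$$N^\epsilon(\rho,\tau)=\tilde\Omega\left(\frac{\bar L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{1+2\omega/3-C/\tau}\right).$$

*This holds even for reversible chains started in stationarity, in dimension $O(\log^2S)$.*

Section 5 explains the proof, and Appendices A–C give it in full.

**Remark 3.2.** For $\tau\ge\log S$, the factor $S^{-C/\tau}$ is bounded below by a constant. With two gradients per sample, SPIDER on a thinned trajectory needs only $\tilde O(\tau\epsilon^{-3})$ steps. Theorem 3.1 thus separates the two protocols polynomially for every $\rho<1$.

## 4 Min-max Optimality of Lazy-SPIDER

From state $s$, the chain holds at least $k$ more times with probability $r(s)^k$. A gradient difference requires at least one hold. We can therefore weight gradient differences by any polynomial in $r(s)$ with no constant term, and we want that polynomial to be close to $1$.

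**Lemma 4.1.** *Let $p>0$ be sufficiently small, $H=\log(1/p)$ and $D=\lceil H^2\rceil$. There are reals $c_1,\dots,c_D$ with*

$$\sum_k|c_k|\le M:=CHp^{-\omega},\qquad \sup_{r\in[\rho,1]}\Big|1-\sum_kc_kr^k\Big|\le\eta:=CH^2p^{1-\omega}.$$

The remaining bias comes from the function $h(s)=1-\sum_kc_kr(s)^k$, which is the same at every iteration. Whenever this bias causes a noticeable error, the recent gradient differences must be correlated with $h$. Lazy-SPIDER stores those differences as features and uses them to cancel the bias in later iterations.

**Parameters.** Apply Lemma 4.1 with $p=S^{-2/3}$, and set

$$\delta=\frac\epsilon{20},\qquad K=\Big\lceil \frac{S^{1/3}}{\eta}\Big\rceil,\qquad\lambda=K\eta,\qquad U=\frac{\lambda^2}{\rho^3},\qquad V=M+\frac{U\lambda}K,$$

$$E=\Big\lceil\frac{\bar L\Delta}{K\delta^2}+10(U+1)(2\sqrt U+10)\Big\rceil,\qquad \Lambda=4\log(40E),\qquad n=\lceil KV^2\Lambda\rceil .$$

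Let $\operatorname{clip}_a$ denote projection onto the ball of radius $a$. For $\|x-y\|=\delta/\bar L$, put

$$u_{x,y}(s)=\frac{g(y;s)-g(x;s)}\delta,\qquad \bar u_{x,y}=\operatorname{clip}_\lambda u_{x,y}.$$

Then $\mathbb E_\mu\|u_{x,y}\|^2\le1$.

The algorithm keeps a list $\mathcal L$ of triples $(x',y',w)$ with $\|w\|=1$. Each triple represents a feature $\psi(s)=\langle w,\bar u_{x',y'}(s)\rangle$. The list represents the function $\phi=K^{-2}\sum_{\psi\in\mathcal L}\psi$.

**Probes.** A probe first waits $O(\tau\log S)$ steps for the chain to mix. Let $s$ be the state reached, and let $G$ be the number of consecutive holds that follow, capped at $D$.

A *difference probe* for $(x,y)$ draws a feature $\psi=(x',y',w)$ uniformly from $\mathcal L$. It queries $x,y,x',y'$ at four consecutive times, beginning at $s$, and forms

$$Y=\Big(\sum_{k=1}^Gc_k\Big)u_{x,y}(s)+\mathbf 1\{G\ge3\}\,\frac{|\mathcal L|}{K^2}\,\psi(s)\,\bar u_{x,y}(s).\tag{1}$$

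Each term is either zero or computable from the observed gradients. The second term is omitted when $\mathcal L$ is empty.

We write $\operatorname{Est}(x)$ for the geometric median-of-means estimate of $\nabla F(x)$ from $CS^2\Lambda$ probes, each of which records $g(x;s)$.

**Algorithm 1: Lazy-SPIDER**

Start with $x_0=0$ and an empty list $\mathcal L$. Repeat the following epoch $E$ times.

1. Set $v_0=\operatorname{Est}(x_0)$.
2. For $t=0,\dots,K-1$:
   - Set $x_{t+1}=x_t-(\delta/\bar L)\,v_t/\|v_t\|$, using any unit vector if $v_t=0$.
   - Make $n$ difference probes for $(x_t,x_{t+1})$, and set $v_{t+1}=v_t+\frac\delta n\sum_{i=1}^n\operatorname{clip}_{KV^2}Y_i$.
3. Draw $t$ uniformly from $\{0,\dots,K-1\}$ and compute the *audit* $\hat g=\operatorname{Est}(x_t)$.
4. If $\|\hat g\|\le19\delta$, return $x_t$.
5. If $\|\hat g-v_t\|\ge6\delta$, let $w=(\hat g-v_t)/\|\hat g-v_t\|$ and append $(x_i,x_{i+1},w)$ to $\mathcal L$ for all $i<t$.
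6. Set $x_0\leftarrow x_K$.

Return $0$ if no epoch returns a point.

Call the probes *ideal* if each starts from a fresh draw from $\mu$. Put $\phi^*=h/r^3$. The next result shows that the error of $v_t$ is essentially linear in $\phi^*-\phi$.

**Proposition 4.2.** *Suppose that the probes are ideal and that an epoch starts with $|\mathcal L|\le KU$. Define*

$$b_i=\mathbb E_\mu\big[r^3(\phi^*-\phi)\,\bar u_{x_i,x_{i+1}}\big].$$

*With conditional probability at least $1-3e^{-0.3\Lambda}$,*

$$\Big\|\nabla F(x_t)-v_t-\delta\sum_{i<t}b_i\Big\|\le4\delta\qquad\text{for all }t\le K.\tag{2}$$

**Theorem 4.3.** *Under Assumption 2.1 and for every $P\in\mathcal M(\rho,\tau)$, Lazy-SPIDER returns an $\epsilon$-critical point with probability at least $2/3$. Its number of steps is*

$$\tilde O\left(\tau\,\frac{\bar L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{1+2\omega/3}\right).$$

Both results are proved in Appendix D. Together with Theorem 3.1, they determine the rate.

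**Corollary 4.4.** *For $\log S\le\tau\le\log^CS$,*

$$N^\epsilon(\rho,\tau)=\tilde\Theta\big(\bar L\Delta\,\sigma^{\kappa(\rho)-2}\,\epsilon^{-\kappa(\rho)}\big).$$

**Remark 4.5.** The exponent decreases from $11/3$ as $\rho\downarrow0$ to $3$ as $\rho\uparrow1$. For example, $\kappa(1/3)=29/9$. Geometrically, $\omega$ is the harmonic measure of the slit $[\rho,1]$ in the unit disc, seen from $0$.

## 5 Proof Idea of the Lower Bound

The hard chain presents each sample for a geometric number $\ell$ of steps, called a *run*, and then replaces it. Almost all samples have a hidden type $+$ or $-$. The next lemma makes the two types unbalanced among runs of length one and nearly balanced among longer runs.

**Lemma 5.1.** *There is $q_0(\rho)>0$ with the following property. Let $p$ be sufficiently small, $H=\log(1/p)$, $1/H\le q\le q_0$ and $r_*=1-4q$. There is a finitely supported signed measure $\varsigma$ on $[\rho,r_*]$, of total variation $|\varsigma|\le1/4$, such that the numbers $\beta_\ell=\int(1-r)r^{\ell-1}\,d\varsigma(r)$ satisfy*

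$$\sum_{\ell\ge2}\frac{\beta_\ell^2}{r_*^{\ell-1}}\le p^2,\qquad \sum_{\ell\ge1}\ell\beta_\ell\ge\frac{\beta_1}2,\qquad \beta_1\ge H^{-C}p^{1-\omega+Cq}\ge p .$$

In a run of length one, the algorithm cannot subtract two gradients, so additive noise hides the imbalance. To afford such noise in every coordinate, we need a hard function in low dimension.

Let $T=2^J$, and let $\theta_1,\dots,\theta_T\in\mathbb R^m$ be *keys* of norm $20$. Split $x\in\mathbb R^{(2J+1)m}$ into blocks $y_0^+$ and $y_i^-,y_i^+$ for $1\le i\le J$. The blocks of level $i$ have scale $R_i=2^{i/2}$. We say that $x$ *touches* $\theta$ if $\|y/R-\theta\|\le7$ for some block $y$ with scale $R$.

**Lemma 5.2.** *There are smooth functions $F_0$, $\Xi_j$ and $\alpha_j$, with values in $\mathbb R$, $\mathbb R^m$ and $[0,1]$ respectively, such that $F=F_0-\sum_{j\le T}\langle\theta_j,\Xi_j\rangle$ satisfies the following.*

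1. *$F(0)-\inf F\le CT$ and $\|\nabla^2F\|\le C(J+1)$. Moreover, $F$ grows at least linearly at infinity.*
2. *$\|\nabla F(x)\|\ge1$ unless $x$ touches $\theta_T$.*
3. *The functions $\Xi_j,\alpha_j$ and their first two derivatives are bounded by $C$ in operator norm. At each $x$ they all vanish, except for at most one index $j$. On the closed support of $\Xi_j$, we have $\alpha_j=1$ and $\nabla\alpha_j=0$.*
4. *For each $j$ there are truncations $F_0^{(j)},\Xi_k^{(j)},\alpha_k^{(j)}$ that depend only on $\theta_1,\dots,\theta_{j-1}$. They satisfy property 3, and $\Xi_k^{(j)}$ and $\alpha_k^{(j)}$ vanish for $k>j$. They agree with the original functions near every $x$ that touches none of $\theta_j,\dots,\theta_T$.*

A sample carries information about a given key with probability $p$, multiplied by its hidden type. The algorithm could try to read the type from a key that it already knows. We prevent this with decoys, which have probability $p$ and carry random signs for many keys.

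Each run then reveals only $\tilde O(p^3)$ information about the next key, where $p\approx S^{-2/3}$. Each key therefore costs about $S^2$ steps. The mean-squared smoothness constant of the construction is about $S^{1-2\omega/3}$, so rescaling leaves room for $\bar L\Delta\epsilon^{-2}/S^{1-2\omega/3}$ keys. The product of these two quantities is the bound in Theorem 3.1.

## 6 Limitation

We do not determine the optimal dependence on $\tau$. For fixed $\tau\ge\tau_0(\rho)$, our results place the exponent between $\kappa(\rho)-C/\tau$ and $\kappa(\rho)$. The lower bound uses state spaces that grow as $\epsilon\to0$. On a fixed chain, returns to earlier states can help. Lazy-SPIDER needs the class parameters and must observe when the chain holds. We do not treat $\rho=0$ or completely hidden states.

## 7 Conclusion

Self-loops partly replace the second gradient evaluation used in variance reduction. Their value is limited by the selection bias that unknown holding probabilities create. Polynomial reweighting, combined with a correction learned from earlier iterates, achieves the optimal exponent $\kappa(\rho)$ for chains with logarithmic mixing time.

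## A Construction of the Hard Function

We prove Lemma 5.2. Fix the following smooth functions.

- $\Gamma$ is nonincreasing, equals $1$ on $(-\infty,0]$ and equals $0$ on $[1,\infty)$. Put $\Gamma_k(t)=\Gamma(t-k)$.
- $\Psi_0$ and $\Psi_1$ are nonnegative, nonincreasing and constant near $0$. We require $\Psi_0'\le-1$ on $[1,5]$ and $\Psi_0=0$ on $[6,\infty)$. Likewise, $\Psi_1'\le-1$ on $[1,50]$ and $\Psi_1=0$ on $[51,\infty)$.
- $\Upsilon$ is convex with bounded second derivative and vanishes on $[0,20]$. It satisfies $\Upsilon'\ge C_1+1$ on $[30,\infty)$, where $C_1$ is fixed below.

For a dyadic interval $I\subseteq[T]$ of length $2^i$, let $I^-$ and $I^+$ be its left and right halves. Put

$$d_I^+=\|y_i^+/R_i-\theta_{\max I}\|,\qquad d_I^-=\|y_i^-/R_i-\theta_{\max I^-}\|,$$

where the second quantity is defined for $i\ge1$. Write $z=y_0^+$, $\zeta(z)=\Gamma_{31}(\|z\|)$ and $D_0=52^2/2$. Define recursively

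$$\begin{aligned}
W_{\{j\}}&=\zeta(z)\big(D_0-\tfrac12\|z-\theta_j\|^2\big),\\
V_I^\pm&=W_{I^\pm}+R_i\,\Gamma_1(d^+_{I^\pm})\,\Psi_1(d_I^\pm),\\
W_I&=(1-\Gamma_4(d_I^-))\,V_I^-+\Gamma_4(d_I^-)\,\bar D_i+\Gamma_1(d_I^-)\,V_I^++R_i\Psi_0(d_I^-),
\end{aligned}$$

where $\bar D_i=D_{i-1}+R_i\Psi_1(0)$ and $D_i=2\bar D_i+R_i\Psi_0(0)$. Finally, let

$$F=-W_{[T]}+\sum_{\text{blocks }y}R^2\,\Upsilon(\|y\|/R).$$

Informally, finishing the left half of $I$ pulls $y_i^-$ to that half's last key. This records the progress and frees the lower blocks for the right half.

**Property 1.** By induction, $0\le V_I^\pm\le\bar D_i$ and $0\le W_I\le D_i$. Since $D_i=2D_{i-1}+O(2^{i/2})$, we have $D_i\le CR_i^2$. This bounds the initial gap, and $\Upsilon$ gives the linear growth.

Let $L_i'$ and $L_i''$ be the suprema of $\|\nabla W_I\|$ and $\|\nabla^2W_I\|$ at level $i$. Each cutoff in the level-$i$ formulas has gradient $O(1/R_i)$ and Hessian $O(1/R_i^2)$. The multipliers of $V_I^-$ and $V_I^+$ lie in $[0,1]$ and have disjoint supports. Hence

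$$L_i'\le L_{i-1}'+CR_i,\qquad L_i''\le L_{i-1}''+C(1+L_{i-1}'/R_i).$$

It follows that $L_i'\le CR_i$ and $L_J''\le C(J+1)$.

**Property 2.** Let $y$ be a block of level $i$. Above level $i+1$, the function $W_I$ depends on $y$ only through $W_{I^\pm}$, whose multipliers sum to at most $1$. So $\|\nabla_yW_{[T]}\|\le C_1R_i$ for a constant $C_1$. If $\|y\|>30R_i$, the term $\Upsilon$ therefore gives $\|\nabla_yF\|\ge1$.

Now suppose that every block satisfies $\|y\|\le30R$. We prove the following claim by induction on the level $i$ of $I$.

*If $d_I^+>1$, there are a block $y$ of level at most $i$ and a key $\theta$ such that moving $y$ toward $R\theta$ at unit speed increases $W_I$ at rate at least $1$. If $y=y_i^+$, then $\theta=\theta_{\max I}$.*

At level $0$, the rate is $d_I^+>1$. For $i\ge1$, write $t=d_I^-$. If $1\le t\le5$, then

$$\partial_tW_I=\Gamma_4'(t)(\bar D_i-V_I^-)+(1-\Gamma_4(t))\,\partial_tV_I^-+\Gamma_1'(t)V_I^++R_i\Psi_0'(t)\le-R_i,$$

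so $y=y_i^-$ works.

Otherwise, $W_I$ locally equals $V_I^-+R_i\Psi_0(t)$ if $t>5$, and $\bar D_i+V_I^++R_i\Psi_0(t)$ if $t<1$. For the corresponding sign we have $1<d_I^\pm\le50$.

- If $d^+_{I^\pm}\le1$, then $y=y_i^\pm$ works, because $\Psi_1'\le-1$.
- If $d^+_{I^\pm}>1$, use the direction given by induction for $I^\pm$. The factor $\Gamma_1(d^+_{I^\pm})$ does not decrease along it.

This proves the claim. The term $\Upsilon$ does not increase along any such direction, since $\langle y,R\theta-y\rangle\le0$ when $\|y\|\ge20R$. Taking $I=[T]$ proves property 2.

**Property 3.** Define

$$a_j=\prod_{I:\,j\in I^-}(1-\Gamma_4(d_I^-))\prod_{I:\,j\in I^+}\Gamma_1(d_I^-),\qquad
\alpha_j=\prod_{I:\,j\in I^-}(1-\Gamma_3(d_I^-))\prod_{I:\,j\in I^+}\Gamma_2(d_I^-).$$

Then $a_j$ is the coefficient of $W_{\{j\}}$ in $W_{[T]}$. Put $\Xi_j=a_j\zeta(z)z$ and $F_0=F+\sum_j\langle\theta_j,\Xi_j\rangle$.

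The derivative bounds follow from $\sum_i1/R_i<\infty$. The sets $\{\alpha_j>0\}$ are pairwise disjoint. Indeed, at the interval whose halves separate two indices, one index needs $d_I^->3$ and the other needs $d_I^-<3$. Wherever $\alpha_j=0$, a factor of each of $\alpha_j$ and $a_j$ vanishes with all its derivatives. On the closed support of $a_j$, the function $\alpha_j$ takes its maximum value $1$, so its gradient vanishes there.

**Property 4.** Since $\|\theta_j\|=20$, the keys enter $F_0,\Xi_k,\alpha_k$ only through cutoffs of the distances $d_I^\pm$. Define the truncations by replacing each distance to one of $\theta_j,\dots,\theta_T$ with $+\infty$.

Near a point that touches none of these keys, this leaves $\Gamma_1,\dots,\Gamma_4$ and $\Psi_0$ unchanged. Each affected $\Psi_1$ is multiplied by a factor $\Gamma_1$ with the same key, which is zero. So the truncations agree locally with the originals.

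For $k>j$, some $I$ has $k\in I^+$ and $\max I^-=k-1\ge j$. Hence the truncations of $a_k$ and $\alpha_k$ vanish. The proof of property 3 applies unchanged to the truncations. ∎

## B The Arcsine: Proofs of Lemmas 4.1 and 5.1

Both lemmas come from one Blaschke product. Let $\varrho\in[\rho/2,(1+\rho)/2]$, an interval on which $\omega(\cdot)$ is Lipschitz. Put $b=\frac{1-\varrho}{1+\varrho}$ and $\gamma=\pi^2/(2H)\le1$, and define

$$z(u)=\frac{\cosh u-b}{\cosh u+b},\qquad z_j=z\big((j-\tfrac12)\gamma\big),\qquad B_k(z)=\prod_{j=1}^k\frac{z_j-z}{1-z_jz}\quad(k\le\infty).$$

The map $z(\cdot)$ increases from $\varrho$ to $1$ on $[0,\infty)$, and $1-z(u)\asymp e^{-u}$. So $B_\infty$ converges and is bounded by $1$ on the unit disc. Direct calculation gives

$$\frac{z(u')-z(u)}{1-z(u')z(u)}=\tanh\frac{u'+u}2\,\tanh\frac{u'-u}2.\tag{3}$$

We use two integrals:

$$\int_0^\infty\log\coth\frac u2\,du=\frac{\pi^2}4,\qquad \int_0^\infty\log\frac1{z(u)}\,du=\pi\arcsin b.$$

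The first follows by expanding in powers of $e^{-u}$. The second vanishes at $b=0$, and its derivative in $b$ is

$$\int_0^\infty\frac{2\cosh u}{\sinh^2u+1-b^2}\,du=\frac\pi{\sqrt{1-b^2}}.$$

Both integrands are decreasing, and $\coth(u/2)\le3/u$ on $(0,1]$. Comparing sums with integrals yields

$$p\le\Pi:=\prod_{j\ge1}\tanh^2\frac{j\gamma}2\le CH^2p,\tag{4}$$

$$C^{-1}p^{\omega(\varrho)}\le B_k(0)\le Cp^{\omega(\varrho)-Ce^{-k\gamma}}.\tag{5}$$

**Proof of Lemma 4.1.** By (3),

$$|B_\infty(z(u))|=\prod_{j\in\mathbb Z}\Big|\tanh\frac{(j-1/2)\gamma-u}2\Big|\le\Pi,$$

because the $j$-th lattice point on either side of $u$ lies within distance $j\gamma$ of it.

Take $a=1-1/H$ and $\varrho=a\rho$, and expand

$$B_\infty(ar)/B_\infty(0)=1-\sum_{j\ge1}c_jr^j.$$

Since $\omega(\varrho)=\omega+O(1/H)$, (5) gives $|c_j|\le Cp^{-\omega}a^j$. Hence $\sum_j|c_j|\le CHp^{-\omega}$. By (4), the left side of the expansion has absolute value at most $CH^2p^{1-\omega}$ on $[\rho,1]$. Dropping the terms with $j>D$ changes it by at most $CHp^{-\omega}a^D\le CHp^{1-\omega}$. ∎

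**Proof of Lemma 5.1.** Take $\varrho=\rho/\sqrt{r_*}$, and let $k$ be the largest index with $z_k\le\sqrt{r_*}$. If $q_0$ is small, then $k\ge1$, $e^{-k\gamma}\asymp q$ and $k\le CH^2$. Write $B=B_k$ and $w_j=-1/(z_jB'(z_j))$. By (3),

$$|B'(z_i)|\ge\prod_{j\ne i}\tanh\frac{|j-i|\gamma}2\,\tanh\frac{(i+j-1)\gamma}2\ge\Pi\ge p,$$

since each positive integer occurs at most twice among the numbers $|j-i|$ and $i+j-1$. Thus $|w_j|\le1/(\rho p)$.

Let $\hat B_t$ be the Taylor coefficients of $B$. They are real, and $\sum_t\hat B_t^2=1$. Since $1/B=\overline B$ on the unit circle, the residue theorem gives, for $t\ge0$,

$$\hat B_t=\frac1{2\pi i}\oint_{|z|=1}\frac{z^{t-1}}{B(z)}\,dz=\frac{\mathbf 1\{t=0\}}{B(0)}-\sum_jw_jz_j^t .$$

Put $r_j=\sqrt{r_*}\,z_j\in[\rho,r_*]$ and $a=\rho qp/k$. Let $\varsigma$ have mass $aw_j/(1-r_j)$ at $r_j$. Then $|\varsigma|\le1/4$, and

$$\beta_1=a\big(B(0)^{-1}-B(0)\big),\qquad \beta_\ell=-a\,r_*^{(\ell-1)/2}\hat B_{\ell-1}\quad(\ell\ge2).$$

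The first inequality of the lemma follows from $a\le p$.

By (5), $B(0)^{-1}\ge C^{-1}p^{-\omega+Cq}$. Choose $q_0$ so that $Cq_0\le\omega/2$. The bounds on $\beta_1$ then follow for small $p$. Finally,

$$\sum_{\ell\ge2}\ell|\beta_\ell|\le a(1-\sqrt{r_*})^{-2}\le aH^2\le\beta_1/2.\qquad∎$$

## C Proof of the Lower Bound

Set

$$m=\lceil C_2\log S\rceil,\qquad p=(S/\log^{C_3}S)^{-2/3},\qquad q=\max\{1/\tau,\,1/\log(1/p)\},$$

where $C_2$ and then $C_3$ are chosen large. Let $\tau_0=1/q_0$, and take $\varsigma=\varsigma_+-\varsigma_-$ from Lemma 5.1. The number $T=2^J\le S^3$ is fixed in Section C.4. Draw the keys independently and uniformly from $\{\pm20/\sqrt m\}^m$.

### C.1 The samples

We define a law $\nu$ on samples. First draw a type and a holding parameter $r$.

- With probability $p$, the sample is a decoy and $r=r_*$.
- On the event that the type is $\pm$, the parameter $r$ has the sub-probability law $\varsigma_\pm+\frac12(1-p-|\varsigma|)\delta_{r_*}$.

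Given the type, draw i.i.d. *tokens* $\xi_1,\dots,\xi_T$.

- For type $\pm$, a token equals $\pm1$ with probability $p$ and is otherwise $0$.
- For a decoy, a token equals each of $1$ and $-1$ with probability $q/2$ and is otherwise $0$.

Given $r$, the run length has law $\mathbb P(\ell\mid r)=(1-r)r^{\ell-1}$. Therefore

$$\begin{gathered}\mathbb P(+,\ell)-\mathbb P(-,\ell)=\beta_\ell,\qquad \mathbb P(\text{decoy},\ell)=4pq\,r_*^{\ell-1},\\ 2q\,r_*^{\ell-1}\le\mathbb P(+,\ell)+\mathbb P(-,\ell)\le r_*^{\ell-1}.\end{gathered}\tag{6}$$

The time-stationary law is $\nu^*\propto\nu/(1-r)$. It satisfies $\nu^*\le\nu/(4q)$ and

$$\mathbb E_{\nu^*}\xi_j=\frac{p\sum_\ell\ell\beta_\ell}{\mathbb E\ell}\ge2qp\beta_1.$$

Set

$$A=\frac{20\sqrt m}{\mathbb E_{\nu^*}\xi_j}\le\frac{10\sqrt m}{qp\beta_1},\qquad \bar A=\max\{A,p^{-3/2}\},\qquad w=\frac{p^{-3}}{\bar A^2}.\tag{7}$$

Complete the sample with the following independent variables: uniform indices $i_1,\dots,i_T\in[m]$, a Bernoulli$(w)$ variable $\iota$, and standard Gaussian vectors $Z,Z'$. Put

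$$X_j=A\,\xi_j\operatorname{sign}(\theta_{j,i_j})\,\mathbf e_{i_j},$$

where $\mathbf e_i$ is a standard basis vector. Then $\mathbb E_{\nu^*}X_j=\theta_j$. The sample function is

$$f(x)=F_0(x)-\sum_j\langle X_j,\Xi_j(x)\rangle+\iota\bar A\langle Z,x\rangle+(1-\iota)\bar A\sum_j|\xi_j|\,\alpha_j(x)\big(\langle Z,\sin x\rangle+\langle Z',\cos x\rangle\big),$$

with sine and cosine applied coordinatewise. It satisfies $\mathbb E_{\nu^*}f=F$. Let $f^{(j)}$ be the same expression formed from the truncations of Lemma 5.2.

Almost surely, $(1-\iota)\bar A\le A$. Let $j$ be the index active at $x$, or any index if none is active. By Lemma 5.2,

$$\|\nabla^2f(x)\|\le C(J+1)+\mathcal E_j,\qquad\|\nabla f(x)-\nabla F(x)\|\le\mathcal E_j+\iota\bar A\|Z\|,\tag{8}$$

where $\mathcal E_j=C+CA|\xi_j|(1+\|Z\|_1+\|Z'\|_1)$.

Since $\nu(\xi_j\ne0)\le2p$, we have $\mathbb E_{\nu^*}\mathcal E_j^2=\tilde O(1/(p\beta_1^2))$. By Lemma 5.1 and (7), the two right sides of (8) have $L^2(\nu^*)$ norms at most

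$$\mathcal K:=p^{-3/2+\omega-Cq}\log^CS\qquad\text{and}\qquad p^{-3/2}\log^CS,\tag{9}$$

respectively. The constants here do not depend on $C_3$.

### C.2 The information in one run

**Lemma C.1.** *Fix the keys, an index $j$ and a deterministic adaptive query rule. Let $\mathsf P$ be the law of the length and responses of one run, with the sample drawn from $\nu$ and the queries answered by $\nabla f^{(j)}$. Let $\mathsf Q$ be the same law after $\xi_j$ is multiplied by an independent uniform sign. Then*

$$\chi^2(\mathsf P\,\|\,\mathsf Q)\le\mathcal I:=Cmp^3/q^5 .$$

*Proof.* We split $\int(d\mathsf P-d\mathsf Q)^2/d\mathsf Q$ according to $\ell$.

**Runs with $\ell\ge2$.** Each response involves at most one token. Given the type, the tokens are i.i.d. We may therefore draw $\xi^0=\xi_j$ and further tokens $\xi^1,\dots,\xi^\ell$ in advance, and assign the latter to the other indices in order of first use. All remaining randomness is independent of these tokens. By data processing, it suffices to compare the laws of $(\ell,\xi^0,\dots,\xi^\ell)$.

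These laws differ only where $\xi^0\ne0$ and the nonzero entries among $\xi^1,\dots,\xi^\ell$ have a common sign.

First suppose that $\xi^1=\dots=\xi^\ell=0$. At each of the two such outcomes, (6) gives

$$|\mathsf P-\mathsf Q|=\tfrac p2|\beta_\ell|(1-p)^\ell,\qquad \mathsf Q\ge pq\,r_*^{\ell-1}(1-p)^\ell.$$

By Lemma 5.1, these outcomes contribute at most $p^3/(2q)$ in total over $\ell\ge2$.

Next suppose that exactly $k\ge1$ of these entries are nonzero. There are $4\binom\ell k$ relevant outcomes. Using the decoys to bound $\mathsf Q$ from below, at each outcome we have

$$|\mathsf P-\mathsf Q|\le\tfrac12r_*^{\ell-1}p^{k+1},\qquad \mathsf Q\ge4pq\,r_*^{\ell-1}(q/2)^{k+1}(1-q)^\ell .$$

Their total contribution is at most

$$\sum_\ell\frac p{2q^2}\,\frac{r_*^{\ell-1}}{(1-q)^\ell}\Big[\Big(1+\frac{2p^2}q\Big)^\ell-1\Big]\le\frac{2p^3}{q^3}\sum_\ell\ell(1-2q)^{\ell-1}\le\frac{p^3}{q^5}.$$

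Here we used $2p^2/q\le q$ and $r_*(1+q)/(1-q)\le1-2q$.

**Runs with $\ell=1$.** The query $x$ is fixed. If it lies outside the support of $\Xi_j^{(j)}$, the two laws agree. Otherwise, Lemma 5.2(3) shows that the response minus $\nabla F_0^{(j)}(x)$ equals

$$\xi_j\,a_{i_j}+\mathbf 1\{\iota=1\text{ or }\xi_j\ne0\}\,\bar A\,Z''.$$

Here the $a_i$ are fixed vectors with $\|a_i\|\le CA$. The vector $Z''$ is either $Z$ or the coordinatewise expression $Z\cos x-Z'\sin x$, and is standard Gaussian in both cases.

Let $\varphi$ be the density of $\mathcal N(0,\bar A^2I)$. On $\{\ell=1\}$, the signed measure $\mathsf P-\mathsf Q$ has density

$$\frac{p\beta_1}{2m}\sum_i\big(\varphi(\cdot-a_i)-\varphi(\cdot+a_i)\big).$$

The event $\{\xi_j=0,\ \iota=1\}$ shows that $\mathsf Q$ dominates the measure with density $qw\varphi$. Also,

$$\int\frac{(\varphi(\cdot-a)-\varphi(\cdot+a))^2}\varphi=4\sinh\frac{\|a\|^2}{\bar A^2}.$$

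By convexity, $A\le\bar A$ and (7), the contribution is at most

$$\frac{C(p\beta_1A)^2}{qw\bar A^2}\le\frac{Cmp^3}{q^3}.\qquad∎$$

### C.3 The keys must be found in order

**Lemma C.2.** *Let $N_0=\lfloor1/\mathcal I\rfloor$. Suppose that successive runs use independent samples from $\nu$, and that queries are answered by $\nabla f$. The output of any algorithm that uses $N<TN_0$ steps touches $\theta_T$ with probability at most $1/S$.*

*Proof.* Count the output as query $N+1$, and make all later queries at $0$. Divide the first $TN_0$ runs into $T$ phases of $N_0$ runs each. Consider the auxiliary oracle that answers with $\nabla f^{(j)}$ during phase $j$.

Let $\mathcal B_j$ be the event that one of the first $N+1$ queries occurs in phase $j$ and touches some $\theta_k$ with $k\ge j$. Outside $\bigcup_j\mathcal B_j$, Lemma 5.2(4) shows that the true and auxiliary interactions coincide through the output, and the output does not touch $\theta_T$.

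Fix $j$. Let $\mathbb P$ be the joint law of the keys, the algorithm's seed and the auxiliary transcript through phase $j$. Let $\mathbb Q$ be the same law with the sign of $\xi_j$ randomized in every run of phase $j$. Applying Lemma C.1 conditionally, one run at a time, gives

$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le(1+\mathcal I)^{N_0}\le e.$$

Under $\mathbb Q$, the queries are independent of $\theta_j,\dots,\theta_T$. If $\|y-\theta\|\le7$, then $\langle\theta,y/\|y\|\rangle\ge10$. For fixed $y$, Hoeffding's inequality bounds the probability of this event by $e^{-m/8}$. A union bound and the Cauchy–Schwarz inequality now give

$$\mathbb P(\mathcal B_j)\le\big(e\,T^2N_0(2J+1)\,e^{-m/8}\big)^{1/2}.$$

Since $T\le S^3$ and $N_0\le S^2$, the sum over $j$ is at most $1/S$ when $C_2$ is large. ∎

### C.4 Proof of Theorem 3.1

**A finite chain.** Attach independent samples from $\nu$ to the states of a large finite set $\mathcal S$, and put

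$$P(s,s')=r_s\mathbf 1\{s=s'\}+\frac{1-r_s}{|\mathcal S|}.$$

This chain is reversible, with $\mu(s)\propto1/(1-r_s)$. At each step it refreshes to a uniform state with probability at least $4q$. Since $(1-4q)^\tau\le e^{-4}$, it belongs to $\mathcal M(\rho,\tau)$. Its objective is $\hat F=\mathbb E_\mu f$.

Let $|\mathcal S|\to\infty$ with all other parameters fixed. By the law of large numbers, the following hold with probability tending to one.

- The finitely many right sides of (8) have $L^2(\mu)$ norms at most twice the bounds in (9). This bounds the variance. Integrating the Hessian along segments gives mean-squared smoothness with constant $2\mathcal K$.
- We have $\sup_x\|\nabla\hat F-\nabla F\|\le1/4$ and $\hat F(0)-\inf\hat F\le CT$. Indeed, $\hat F-F$ is a linear combination of finitely many functions with bounded gradients, its coefficients tend to zero, and $F$ grows at least linearly.

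Start the chain from the uniform law. With probability tending to one, the initial label and the labels drawn at refreshes during the first $TN_0$ steps are distinct. The runs then use independent samples from $\nu$, and the labels can be simulated as private randomness.

Now apply Lemmas C.2 and 5.2(2), and average over the random instance. For large $|\mathcal S|$, every algorithm with fewer than $TN_0$ steps has an instance that satisfies both items above and on which

$$\mathbb P\big(\|\nabla\hat F(\hat x)\|<3/4\big)\le2/S.$$

Since $\mu(s)\le1/(4q|\mathcal S|)$, a stationary start raises this probability to at most $1/(2qS)<2/3$.

**Rescaling.** Replace $f(x)$ by $2\epsilon a\,f(x/a)$, where $a=2\epsilon\cdot2\mathcal K/\bar L$. The rescaled instance has the following properties.

- Its mean-squared smoothness constant is at most $\bar L$.
- Its variance is at most $\epsilon^2p^{-3}\log^CS$, which is at most $\sigma^2$ when $C_3$ is large.
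- Its initial gap is at most $C\epsilon^2\mathcal KT/\bar L$.
- Its $\epsilon$-critical points correspond to points with $\|\nabla\hat F\|\le1/2$.

Let $T$ be the largest power of two for which the gap bound is at most $\Delta$. For small $\epsilon$ we have $2\le T\le S^3$. Therefore

$$N^\epsilon(\rho,\tau)\ge TN_0=\tilde\Omega\Big(\frac{\bar L\Delta}{\epsilon^2}\,p^{-3/2-\omega+Cq}\Big)=\tilde\Omega\Big(\frac{\bar L\Delta}{\epsilon^2}\,S^{1+2\omega/3-C/\tau}\Big).\qquad∎$$

## D Convergence Analysis of Lazy-SPIDER

We use three standard facts.

- **Mixing [20, Section 4.5].** For every $s$ and $k\ge1$, we have $d_{TV}(P^{k\tau}(s,\cdot),\mu)\le2^{-k}$.
- **Median of means [19].** Given $O(\sigma^2\delta^{-2}\Lambda)$ i.i.d. vectors of variance at most $\sigma^2$, the geometric median of block means is within $\delta$ of their mean with probability at least $1-e^{-\Lambda}$.
- **Bernstein's inequality [18, Theorem 3.4].** Consider a Hilbert-space martingale that starts at $0$. Suppose that its increments are bounded by $a$ and that their conditional second moments sum to at most $b^2$. Then its norm ever reaches $1$ with probability at most $2\exp(-1/(2b^2+2a/3))$.

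### D.1 Proof of Proposition 4.2

Consider one difference probe, and abbreviate $u=u_{x_i,x_{i+1}}$. Since $\mathbb P(G\ge k\mid s)=r(s)^k$ for $k\le D$, equation (1) gives

$$\mathbb E[Y\mid s]=(1-h)u+r^3\phi\,\bar u .$$

Consequently,

$$\mathbb E_\mu u-\mathbb EY=b_i+\mathbb E_\mu[h(u-\bar u)].$$

For every vector $y$, we have $\|y-\operatorname{clip}_ay\|\le\|y\|^2/a$. So the last term above has norm at most $\eta/\lambda=1/K$.

Since $|\psi|\le\lambda$ and $|\mathcal L|\le KU$, we also have $\mathbb E\|Y\|^2\le V^2$. Clipping $Y$ at $KV^2$ therefore changes its mean by at most $1/K$. Over an epoch, these two biases contribute at most $2\delta$ to the left side of (2).

The centered terms $n^{-1}(\operatorname{clip}Y-\mathbb E\operatorname{clip}Y)$ are martingale differences. Their norms are at most $2KV^2/n\le2/\Lambda$. Their conditional second moments sum to at most $KV^2/n\le1/\Lambda$. By Bernstein's inequality, they contribute at most $\delta$ at all times, except with probability $2e^{-0.3\Lambda}$.

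Finally, $v_0$ has error at most $\delta$, except with probability $e^{-\Lambda}$. Adding these contributions gives (2). ∎

### D.2 Proof of Theorem 4.3

**Number of steps.** We have $S^{1/3}\le\lambda\le2S^{1/3}$, so

$$KV=\frac{\lambda M}\eta+\frac{\lambda^3}{\rho^3}\le CS,\qquad K=\tilde\Theta(S^{1-2\omega/3}),\qquad U^{3/2}\le CS.$$

Each epoch thus uses $O(S^2\Lambda)$ probes. The total number of probes is at most

$$N_{\rm pr}=O(ES^2\Lambda)=\tilde O\Big(\frac{\bar L\Delta}{\epsilon^2}S^{1+2\omega/3}+S^3\Big).$$

The first term dominates for small $\epsilon$.

Let each probe wait $\tau\lceil\log_2(10N_{\rm pr})\rceil$ steps. A probe then takes $\tilde O(\tau)$ steps in all, which gives the stated complexity. By the mixing bound, the whole execution can be coupled to one with ideal probes, except with probability $1/10$. We assume ideal probes from now on.

**The list stays short.** Say that a *failure* occurs when (2) is violated or an audit has error greater than $\delta$. Consider the potential

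$$\Phi=\mathbb E_\mu[r^3(\phi^*-\phi)^2].$$

Initially, $\Phi\le\eta^2/\rho^3=U/K^2$.

Suppose that line 5 updates the list before any failure. By (2),

$$\Big\langle w,\sum_{i<t}b_i\Big\rangle\ge6-1-4=1.$$

The update adds $K^{-2}\psi_+$ to $\phi$, where $\psi_+=\sum_{i<t}\langle w,\bar u_{x_i,x_{i+1}}\rangle$. This function satisfies

$$\mathbb E_\mu[r^3(\phi^*-\phi)\psi_+]\ge1,\qquad \mathbb E_\mu[r^3\psi_+^2]\le K^2.$$

So $\Phi$ decreases by at least $2K^{-2}-K^{-2}=K^{-2}$.

Hence there are at most $U$ updates before the first failure. Until then, $|\mathcal L|\le KU$ and $\|b_i\|\le\sqrt\Phi\le\sqrt U/K$. Proposition 4.2 therefore applies to every epoch that starts before a failure. The probability of any failure is at most $4Ee^{-0.3\Lambda}\le1/10$. If no failure occurs, any point returned in line 4 has gradient norm at most $20\delta=\epsilon$.

**Few steps are bad.** Call step $t$ *good* if

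$$\|\nabla F(x_t)\|>18\delta\quad\text{and}\quad\|\nabla F(x_t)-v_t\|<7\delta,$$

and *bad* otherwise. An accurate audit of a bad step either returns a point or updates the list. So at most $U+1$ epochs reach line 3 with no earlier failure and then select a bad step.

Let $\Sigma$ be the sum of the fractions of bad steps, taken over the epochs that reach line 3 with no earlier failure. The audited index is uniform, so $\mathbb E\Sigma\le U+1$. By Markov's inequality,

$$\mathbb P\big(\Sigma\ge10(U+1)\big)\le1/10.$$

**Descent.** Smoothness gives

$$F(x_{t+1})-F(x_t)\le\frac\delta{\bar L}\Big(-\|\nabla F(x_t)\|+2\|\nabla F(x_t)-v_t\|+\frac\delta2\Big).$$

A good step therefore decreases $F$ by at least $\delta^2/\bar L$. Before any failure, we have $\|\nabla F(x_t)-v_t\|\le(\sqrt U+4)\delta$. So a bad step increases $F$ by at most $(2\sqrt U+9)\delta^2/\bar L$.

Suppose that all $E$ epochs finish with no failure and no return. Summing over the steps gives

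$$KE-K\Sigma\,(2\sqrt U+10)\le\bar L\Delta/\delta^2.$$

By the choice of $E$, this forces $\Sigma\ge10(U+1)$.

The algorithm can thus be unsuccessful only if the coupling fails, a failure occurs, or $\Sigma\ge10(U+1)$. These events have total probability at most $3/10<1/3$. ∎
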